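\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]

\def\Pr{{\sf P}}\def\E{{\sf E}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\sd{\mathbin{\triangle}}

\begin{document}

\title{\Large\bf Certifying the Gaussian Volume of a Convex Set\\ with a Dimension-Free Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Gaussian measure $p$ of a convex set can be certified to relative error $\eps$ with $O(\log(2/p)/\eps)$ membership queries, in any dimension. Given a description of the set, that many random queries distinguish it from any convex set that differs from it in measure at least $\eps p$. The bound is optimal for $p\le 1/2$, small $\eps$ and large dimension. As a consequence, if the set belongs to a known family of $N$ convex sets of measure at least $p$ with a common interior point, its Gaussian volume can be estimated deterministically with $O(\log N\log(2/p)/\eps)$ queries. These bounds count oracle calls only, not running time. Both rest on a new inequality: for a Gaussian vector and any finite collection of convex events, the probabilities that one event fails given that all the others hold sum to $O(\log(1/p))$, where $p>0$ is the probability that all hold. This is false for general logconcave measures.
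\end{abstract}

\section{Introduction}

Estimating the measure of a convex set from a membership oracle is a basic problem of high-dimensional computation. Deterministic algorithms for the volume need exponentially many queries \cite{BF87}, while Dyer, Frieze and Kannan \cite{DFK91} showed that randomized algorithms need only polynomially many. A long series of improvements led to $O^*(n^4)$ queries\footnote{$O^*$ hides logarithmic factors.} for integrating any logconcave function on $\R^n$ to constant relative error \cite{LV06}.

Let $\gamma$ be the standard Gaussian measure. Cousins and Vempala \cite{CV14} estimated $\gamma(K)$ to relative error $\eps$ with $O^*(n^3/\eps^2)$ queries, for any convex set $K$ containing the unit ball. The same complexity was then reached for the ordinary volume of well-rounded bodies \cite{CV18}, and recently of general bodies \cite{LPST26}. For ordinary volume, nearly $n^2$ queries are known to be necessary \cite{RV08,Vem26}. Gaussian volume is a probability \cite{GB09}, so it has a second natural parameter, namely its value $p=\gamma(K)$. Direct simulation has a cost that does not depend on $n$, but is proportional to $1/p$.

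How many queries does it take to {\em confirm} a Gaussian volume? Suppose that the oracle is expensive and that we have a model of the set, from an earlier computation or from a source we do not trust. The measure of the model can be found without any queries. It is also easy to check that the true set is not smaller than the model, by querying $O(1/\eps)$ random points of the model. The difficulty is to check that it is not larger. Without convexity, the extra mass could be anywhere, and for $p\le1/2$ the check would take $\Omega(1/(\eps p))$ queries. With convexity, one can look for places where the true set crosses the boundary of the model, and the isoperimetric inequality of \cite{CV14} says that these have substantial area. However, the whole boundary can be much larger. A convex set of constant measure can have Gaussian surface area of order $n^{1/4}$ \cite{Ball93,Naz03}, so sampling its surface is not enough to remove the dimension.

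In this paper, we show that the dimension can be removed, and that the dependence on $1/p$ is only logarithmic. We consider the following two problems. In both, the complexity is the number of oracle calls, and other computation is unrestricted.

\begin{problem}\label{prob:cert}[Certification]
Given a description of a convex set $K\subseteq\R^n$ with $p=\gamma(K)>0$, a parameter $0<\eps\le1$, and a membership oracle for a convex set $L$, accept if $L=K$ and reject if $\gamma(K\sd L)\ge\eps p$, in each case with probability at least $3/4$.
\end{problem}

\begin{problem}\label{prob:family}[Gaussian volume in a known family]
Given a finite family $\cal C$ of convex sets, a parameter $0<\eps\le1$, and a membership oracle for an unknown $K\in\cal C$, find $K'\in\cal C$ with $\gamma(K\sd K')\le\eps\gamma(K)$.
\end{problem}

A test for Problem \ref{prob:cert} rejects, with probability at least $3/4$, whenever the claimed volume $p$ is off by $\eps p$ or more. A solution to Problem \ref{prob:family} gives the estimate $\gamma(K')$, with relative error at most $\eps$. Our main result determines the complexity of certification in terms of $p$ and $\eps$.

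\begin{theorem}\label{thm:cert}
For every $n$ and every convex $K\subseteq \R^n$ with $p=\gamma(K)>0$, Problem \ref{prob:cert} can be solved with $O(\log(2/p)/\eps)$ nonadaptive queries, by a test that always accepts $L=K$.

Conversely, let $0<p\le1/2$, $\eps\le1/20$ and $n\ge\ln(1/p)/\eps$. There is a polyhedron $K$ containing the unit ball, with $\gamma(K)\ge p$, for which every test needs $\Omega(\log(1/p)/\eps)$ queries. This holds even for adaptive tests that only have to reject sets with $\gamma(L)\ge(1+3\eps)\gamma(K)$.
\end{theorem}

The upper bound makes no assumption on the position or the inradius of $K$, so it holds for every nondegenerate Gaussian. For events of inverse polynomial probability it is $O(\log n/\eps)$. For sets containing the unit ball it is never more than $O(n\log n/\eps)$, compared with $O^*(n^3/\eps^2)$ for recomputing the volume. We also obtain an algorithm that is not told which model is the right one.

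\begin{theorem}\label{thm:family}
Let $\cal C$ consist of $N\ge2$ convex sets that have a common interior point, each of Gaussian measure at least $p>0$. Then Problem \ref{prob:family} can be solved deterministically with $O(\log N\log(2/p)/\eps)$ queries.
\end{theorem}

The main ingredient of both theorems is a bound on how much of the description of a convex set its Gaussian volume can be sensitive to.

\begin{theorem}\label{thm:deletion}
Let $C_1,\dots,C_m\subseteq\R^n$ be convex sets whose intersection $K$ has $p=\gamma(K)>0$. For $D\subseteq[m]$, let $K_D=\bigcap_{i\notin D}C_i$. There are weights $w_1,\dots,w_m\ge0$ such that
\[
\sum_{i=1}^m w_i\le 6000\ln(1/p)
\qquad\text{and}\qquad
1-\frac{\gamma(K)}{\gamma(K_D)}\le\sum_{i\in D}w_i\quad\text{for every }D\subseteq[m].
\]
\end{theorem}

Summing over singletons $D$ gives a leave-one-out inequality. For any Gaussian vector $X$ and convex sets $C_i$ whose intersection has positive probability,
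\begin{equation}\label{eq:loo}
\sum_{i=1}^m\Pr\big(X\notin C_i \;\big|\; X\in C_j\text{ for all }j\ne i\big)\le 6000\,\ln\frac1{\Pr(X\in C_j\text{ for all }j)}.
\end{equation}
For instance, only $O(\log(1/p))$ of the constraints can have the property that deleting one of them doubles the measure. Independent events show that this order is best possible. For arbitrary events the left side can be exponentially larger: with $m+1$ equally likely outcomes and $C_i$ excluding the $i$th, it equals $m/2$, while $p=1/(m+1)$.

We know of no earlier dimension-free form of (\ref{eq:loo}). The closest geometric result is due to Reisner, Sch\"utt and Werner \cite{RSW01}, who bound the change in ordinary volume when one facet is dropped from a polytope with exponentially many facets; their bound depends on $n$. In convex optimization, at most $n$ constraints can individually affect the optimal value, a fact that underlies Clarkson's algorithms \cite{Cla95}. In Theorem \ref{thm:deletion}, $\log(1/p)$ takes the place of $n$. Problem \ref{prob:cert} asks for a randomized certificate in the sense of Aaronson \cite{Aar08}. Its notion of distance is that of relative-error property testing, which Chen et al.\ \cite{CDH26} study for Gaussian halfspaces. Deriving a query algorithm from certificates is a known theme in learning theory \cite{Heg95}, and our algorithm for Problem \ref{prob:family} uses Dasgupta's method of splitting far pairs \cite{Das05}.

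\section{Overview of results and techniques}

\subsection{Outline of the deletion inequality}

It is enough to prove Theorem \ref{thm:deletion} for a polyhedron. Let $\lambda_i$ be the Gaussian area of its $i$th facet divided by $p$. Moving each facet $i$ outward by $s_i$ increases the logarithm of the measure by $\lambda\cdot s$, to first order. Our weights will be constant multiples of $\lambda_is_i$, and the task is to find the right length $s_i$ for each facet. This takes three steps.

First, suppose that deleting the constraints in $D$ gains a fraction $\delta$ of the measure. We find lengths $s$, supported on $D$, such that $\lambda\cdot s=\Omega(\delta)$, while moving the facets {\em inward} by $s$ loses only an $O(\delta)$ fraction. The lengths come from a variational problem over the positions of the facets, in the style of the classical solution of the Minkowski problem. At the optimum, the area of every facet in $D$ at least halves between the inner and the outer position. Facet areas are logconcave, so they keep decaying geometrically, and little mass is left beyond the outer position.

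Second, we make many inward moves at once. The inner sets are not symmetric, so the Gaussian correlation inequality \cite{Roy14} does not apply, and they need not even intersect. We show that after shortening each move by a factor of $4$, the logarithmic losses at most add up.

The third step is the one that needs the Gaussian. By Ehrhard's inequality, moving inward by $s$ lowers the logarithm of the measure by at least $(\lambda\cdot s)^2/(4\ln(1/p))$. The first two steps produce moves whose loss is only linear in $\lambda\cdot s$. Comparing the two bounds gives $\lambda\cdot s=O(\log(1/p))$.

\subsection{Outline of the algorithms}

A supporting hyperplane can be tested with a constant number of random queries, taken from two small parallel discs on either side of it. The certification test chooses a hyperplane with probability proportional to its weight. If the true set is noticeably larger than the model, then the hyperplanes it violates have total weight $\Omega(\eps)$, out of $O(\log(2/p))$.

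The volume algorithm looks for a point on which the remaining candidates disagree. If there were none, their majority vote would be a convex set. The certification test for that set would then supply such a point.

\subsection{Preliminaries}

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Inequalities and maxima of vectors are taken coordinatewise. The boundary of a convex set has measure zero. We use two classical theorems.

\begin{theorem}[Pr\'ekopa \cite{Pre73}]\label{thm:prekopa}
If $f(x,t)\ge 0$ is jointly logconcave, then $\int f(x,t)\,dx$ is logconcave in $t$.
\end{theorem}

\begin{theorem}[Ehrhard \cite{Ehr83}]\label{thm:ehrhard}
For convex sets $A,B\subseteq\R^n$ of positive measure and $0<\theta<1$,
\[
\Phi^{-1}\big(\gamma((1-\theta)A+\theta B)\big)\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B)).
\]
\end{theorem}

A boundary point of a convex set is {\em regular} if it has a unique supporting hyperplane. A closed convex set with nonempty interior is the intersection of its supporting halfspaces at regular points \cite[Theorem 18.8]{Roc70}. Countably many of them suffice, since their complements form an open cover of the complement of the set.

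Given distinct unit vectors $a_1,\dots,a_m$ and $b\in\R^m$, define for $t\in\R^m$
\[
P(t)=\{x: a_i\cdot x\le b_i+t_i\text{ for all }i\},\qquad Z(t)=\gamma(P(t)).
\]
Let $\sigma_i(t)$ be the $(n-1)$-dimensional integral of the Gaussian density over $P(t)\cap\{a_i\cdot x=b_i+t_i\}$. The function $Z$ is continuous and nondecreasing in each coordinate.

\begin{lemma}\label{lem:basic}
(a) The functions $Z,\sigma_1,\dots,\sigma_m$ are logconcave on $\R^m$.

(b) On the open set $\{Z>0\}$, the function $Z$ is continuously differentiable, with $\partial_iZ=\sigma_i$.

(c) If $Z(t)>0$, then deleting any collection of constraints with $\sigma_i(t)=0$ leaves $P(t)$ unchanged.
\end{lemma}

\begin{proof}
The set $\{(x,t):x\in P(t)\}$ is convex, so (a) follows from Theorem \ref{thm:prekopa}. For $\sigma_i$, substitute $x=(b_i+t_i)a_i+y$ and integrate over $y\in a_i^\perp$.

If $Z(t)>0$, the $m$ hyperplanes are distinct. Hence almost every point of the $i$th hyperplane lies on none of the others, and $\sigma_i$ is continuous at $t$ by dominated convergence. By Fubini's theorem, $Z$ is the integral of $\sigma_i$ in its $i$th argument, which gives (b). Part (c) says that a full-dimensional polyhedron is determined by its facet-defining inequalities.
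\end{proof}

\section{Algorithms}

The certification test is described in Figure \ref{fig:certify}. There $\gamma_K$ denotes $\gamma$ conditioned on $K$. Only the last step uses the oracle. The choice in the first step is possible because the closure of $K$ is a countable intersection of supporting halfspaces at regular points. The choice of $\tau$ is justified in Lemma \ref{lem:disc}.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
{\bf Certify}$(K,\eps)$: Convex model $K$ with $p=\gamma(K)>0$, membership oracle for $L$.
\begin{enumerate}
\item Choose regular boundary points $x_1,\dots,x_m$ of $K$, with distinct outer unit normals $a_i$, such that $P=\{x:a_i\cdot(x-x_i)\le0\text{ for all }i\}$ has $\gamma(P)\le(1+\eps/8)p$. Let $w_i$ be the weights of Theorem \ref{thm:deletion} for these halfspaces, and let $W=1+\sum_iw_i$.
\item Choose $R$ such that $\Omega=\{y:\|y-x_i\|\le R\text{ for all }i\}$ has $\gamma(\Omega)\ge1-\eps p/16$. Set $\theta=\eps p/(16(m+1))$ and $\kappa=\theta/(8nR)$. Define the discs
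\[
\Delta_i^\pm=\{x_i+z\pm\kappa\tau a_i:\ z\perp a_i,\ \|z\|\le\tau\},
\]
with $0<\tau\le R$ so small that every $\Delta_i^-$ lies in $K$. Let $\nu_i$ be uniform on $\Delta_i^-\cup\Delta_i^+$.
\item Query $\lceil 48W/\eps\rceil$ independent points from $\nu=(\gamma_K+\sum_iw_i\nu_i)/W$. Accept if the oracle agrees with $K$ on all of them.
\end{enumerate}
}}
\caption{Certification test}
\label{fig:certify}
\end{figure}

The volume algorithm is described in Figure \ref{fig:family}. It does not need to know $p$. We call an ordered pair of sets $(A,B)$ {\em far} if $\gamma(A\sd B)>\eps\min\{\gamma(A),\gamma(B)\}$.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
{\bf FamilyVolume}$({\cal C},\eps)$: Finite family $\cal C$, membership oracle for some $K\in\cal C$.

\medskip
{\bf Initialize:} ${\cal V}={\cal C}$.
\begin{enumerate}
\item While $\cal V$ contains a far pair:
\begin{itemize}
\item Query a point that minimizes the number of far pairs surviving the worse of the two possible answers.
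\item Remove from $\cal V$ the sets that disagree with the answer.
\end{itemize}
\item Return any $K'\in\cal V$, and the estimate $\gamma(K')$.
\end{enumerate}
}}
\caption{Volume algorithm for a known family}
\label{fig:family}
\end{figure}

\section{The deletion inequality}\label{sec:deletion}

Fix a polyhedron $P=P(0)$ with $m\ge1$ distinct unit normals and $p=Z(0)>0$. Write
\[
F(t)=\ln\frac{Z(t)}p,\qquad \lambda=\nabla F(0)\ge0,\qquad \delta(D)=1-\frac{p}{\gamma(P_D)},
\]
where $P_D$ is obtained from $P$ by deleting the constraints in $D$. The function $F$ is concave and nondecreasing, and $F(0)=0$.

\subsection{Moving one set of facets}

\begin{lemma}\label{lem:twosided}
For every $D\subseteq[m]$ there is a vector $s\ge0$, supported on $D$, such that
\[
\lambda\cdot s\ge\frac{\delta(D)}8\qquad\text{and}\qquad Z(-s)\ge\Big(1-\frac{\delta(D)}2\Big)p.
\]
\end{lemma}

\begin{proof}
Let $\delta=\delta(D)$. If $\delta=0$, take $s=0$. Otherwise, maximize $Z(u)^4Z(-u)$ over vectors $u\ge0$ supported on $D$. This function is continuous and positive at $0$. It tends to $0$ at infinity, since $Z(-u)\le\Phi(b_i-u_i)$ for each $i$. So a maximizer $u$ exists, and $Z(-u)>0$. Let $g=F(u)\ge0$. Comparison with the zero vector gives
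\begin{equation}\label{eq:back}
F(-u)\ge-4g.
\end{equation}

We claim that $g\ge\delta/8$. This is clear if $g\ge1/8$, so assume $g<1/8$. Increasing $u_i$ for $i\in D$ cannot increase the objective, so $4\sigma_i(u)/Z(u)\le\sigma_i(-u)/Z(-u)$. With (\ref{eq:back}), this gives
\begin{equation}\label{eq:halve}
\sigma_i(u)\le\frac{e^{5g}}4\,\sigma_i(-u)\le\frac12\,\sigma_i(-u)\qquad\text{for all }i\in D.
\end{equation}

Let $D_1=\{i\in D:\sigma_i(-u)>0\}$. By (\ref{eq:halve}), the constraints in $D\setminus D_1$ have $\sigma_i(u)=\sigma_i(-u)=0$. Delete them, and mark the quantities for the smaller system with a tilde. By Lemma \ref{lem:basic}(c), $\tilde P(\pm u)=P(\pm u)$, and so $\tilde\sigma_i(\pm u)=\sigma_i(\pm u)$ for the remaining $i$.

Every $i\in D_1$ has $u_i>0$. Otherwise its hyperplane would be the same in $P(u)$ and in $P(-u)\subseteq P(u)$, giving $\sigma_i(u)\ge\sigma_i(-u)>0$, contrary to (\ref{eq:halve}). Therefore $\tilde P(ru)$ increases to $P_D$ as $r\to\infty$.

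For $i\in D_1$, the function $r\mapsto\tilde\sigma_i(ru)$ is logconcave and positive at $r=-1$. Hence, for $r>1$,
\[
\tilde\sigma_i(ru)\le\sigma_i(u)\Big(\frac{\sigma_i(u)}{\sigma_i(-u)}\Big)^{(r-1)/2}\le2^{-(r-1)/2}\sigma_i(u).
\]
Integrating and using Lemma \ref{lem:basic}(b),
\[
\gamma(P_D)-Z(u)=\int_1^\infty\sum_{i\in D_1}u_i\tilde\sigma_i(ru)\,dr\le\frac2{\ln2}\sum_iu_i\sigma_i(u)\le3g\,Z(u).
\]
In the last step we used $\sum_iu_i\sigma_i(u)/Z(u)=u\cdot\nabla F(u)\le F(u)-F(0)$, which holds by concavity. Thus
\[
\delta\le\ln\frac{\gamma(P_D)}p\le g+\ln(1+3g)\le4g,
\]
and the claim follows.

Finally, let $s=\beta u$ with $\beta=\delta/(8g)\le1$. By concavity and (\ref{eq:back}), $\lambda\cdot s\ge\beta F(u)=\delta/8$ and $F(-s)\ge\beta F(-u)\ge-\delta/2$. Since $e^{-\delta/2}\ge1-\delta/2$, the lemma is proved.
\end{proof}

\subsection{Combining inward moves}

\begin{lemma}\label{lem:combine}
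Let $s^1,\dots,s^k\ge0$ satisfy $Z(-s^j)\ge(1-\alpha_j)p$ with $0\le\alpha_j\le1/2$, and let $s^*=\max_js^j$. Then
\[
F(-s^*/4)\ge-(\ln2)\sum_{j=1}^k\alpha_j.
\]
\end{lemma}

\begin{proof}
For $S\subseteq[k]$, let $v^S=\max_{j\in S}s^j$, with $v^\emptyset=0$. Draw $X$ from $\gamma_P$, let $G=\{j:X\in P(-s^j)\}$, and let $J$ be a uniformly random subset of $G$. We have $S\subseteq G$ exactly when $X\in P(-v^S)$, so $\Pr(S\subseteq G)=e^{F(-v^S)}$. Summing over the sets $S$ for which this is positive,
\[
\E\big(2^{|G|}e^{-F(-v^J)}\big)=\sum_S\Pr(S\subseteq G)\,e^{-F(-v^S)}\le2^k.
\]
Taking logarithms and applying Jensen's inequality,
\[
\E\,F(-v^J)\ge-(\ln2)\,\E(k-|G|)\ge-(\ln2)\sum_j\alpha_j.
\]
Each $j$ lies in $J$ with probability at least $1/4$. So $\E\,v^J\ge s^j/4$ for every $j$, that is, $\E\,v^J\ge s^*/4$. Since $F$ is nondecreasing and concave, $F(-s^*/4)\ge F(-\E\,v^J)\ge\E\,F(-v^J)$.
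\end{proof}

\subsection{The cost of an inward move}

The next lemma is a routine consequence of Ehrhard's inequality.

\begin{lemma}\label{lem:quadratic}
If $s\ge0$ and $Z(-s)>0$, then $(\lambda\cdot s)^2\le-4\ln(1/p)\,F(-s)$.
\end{lemma}

\begin{proof}
Let $h(y)=-\ln\Phi(y)$. We first check that the decreasing function $\sqrt h$ is convex. Put $r=\varphi/\Phi$ and $\mu=y+r$. Then $h'=-r$, $r'=-r\mu$ and $\mu'=1-r\mu$. Convexity of $\sqrt h$ means $2hh''\ge(h')^2$, which is $2h-r/\mu\ge0$. The left side tends to $0$ as $y\to+\infty$, and its derivative is $r(\mu'/\mu^2-1)$. So it suffices to show $\mu'\le\mu^2$.

The numbers $\mu$ and $\mu'$ are the mean and variance of $Y=y-\xi\ge0$, where $\xi$ is standard normal conditioned on $\xi\le y$. The tail $T(a)=\Pr(Y\ge a)$ is logconcave with $T(0)=1$, so $T(a+a')\le T(a)T(a')$ for $a,a'\ge0$. Integrating over $a$ and $a'$ gives $\E Y^2/2\le(\E Y)^2$, which is $\mu'\le\mu^2$.

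Since $(1-\beta)P(t)+\beta P(t')\subseteq P((1-\beta)t+\beta t')$, Theorem \ref{thm:ehrhard} shows that $\Phi^{-1}(Z(t))$ is concave on $\{Z>0\}$. Composing with $\sqrt h$, we see that $\sqrt{\ln(1/Z(t))}$ is convex there. With $\ell=\ln(1/p)>0$, its tangent plane at $0$ gives
\[
\sqrt{\ell-F(-s)}\ge\sqrt\ell+\frac{\lambda\cdot s}{2\sqrt\ell}.
\]
Squaring yields $-F(-s)\ge\lambda\cdot s+(\lambda\cdot s)^2/(4\ell)$, which implies the lemma.
\end{proof}

\subsection{Choosing the weights}

We finish with an exhaustion argument, of the kind used to prove Nikishin's theorem \cite{Nik70}.

\begin{proof}[Proof of Theorem \ref{thm:deletion}]
First suppose that the $C_i$ are the halfspaces defining $P$. For each $D\subseteq[m]$, fix a vector $s^D$ given by Lemma \ref{lem:twosided}. Choose a family $\cal F$ of subsets of $[m]$ that maximizes
\[
\lambda\cdot\max_{D\in\cal F}s^D-\frac1{16}\sum_{D\in\cal F}\delta(D),
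\]
where the maximum over the empty family is the zero vector. Let $s^*=\max_{D\in\cal F}s^D$, $x=\lambda\cdot s^*$ and $w_i=16\lambda_is_i^*$.

Take any $D$. Adding it to $\cal F$ does not increase the objective, so $\lambda\cdot(s^D-s^*)_+\le\delta(D)/16$. (If $D\in\cal F$, the left side is $0$.) Since $s^D$ is supported on $D$,
\[
\sum_{i\in D}w_i\ge16\,\lambda\cdot\min\{s^D,s^*\}=16\,\lambda\cdot s^D-16\,\lambda\cdot(s^D-s^*)_+\ge\delta(D).
\]

To bound the total weight, compare $\cal F$ with the empty family. This gives $\sum_{D\in\cal F}\delta(D)\le16x$. Lemma \ref{lem:combine}, applied with the numbers $\delta(D)/2$, now gives $F(-s^*/4)\ge-8x\ln2$. By Lemma \ref{lem:quadratic},
\[
(x/4)^2\le4\ln(1/p)\cdot8x\ln2.
\]
Hence $\sum_iw_i=16x\le8192\ln2\cdot\ln(1/p)\le6000\ln(1/p)$.

Now let the $C_i$ be arbitrary convex sets. We may assume $n\ge2$, by taking products with a line. The closure of each $C_i$ is a countable intersection of halfspaces, so there are polyhedra $C_i^k$ with $\gamma(C_i^k\sd C_i)\to0$ as $k\to\infty$. After a small perturbation, all normals occurring for a given $k$ are distinct. Apply the first part to these halfspaces, and let $w_i^k$ be the total weight of those defining $C_i^k$. These weights satisfy the theorem for $C_1^k,\dots,C_m^k$. They are bounded in $k$, and the measures of all the intersections converge, so any limit point satisfies the theorem for $C_1,\dots,C_m$.
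\end{proof}

\section{Certification}

\subsection{Testing a supporting hyperplane}

We use the notation of Figure \ref{fig:certify}.

\begin{lemma}\label{lem:disc}
(a) The disc $\Delta_i^+$ is disjoint from $K$, and $\Delta_i^-\subseteq K$ for all sufficiently small $\tau$.

(b) If a convex set $L$ contains a point $y\in\Omega$ with $a_i\cdot(y-x_i)\ge\theta$, then $\nu_i(K\sd L)\ge1/4$.
\end{lemma}

\begin{proof}
Translate so that $x_i=0$, and drop the index $i$.

(a) The disc $\Delta^+$ lies strictly beyond a supporting hyperplane of $K$. As $\tau$ decreases to $0$, the sets $\tau^{-1}\mathrm{int}(K)$ increase to an open convex cone. Since $0$ is a regular point, this cone is $\{v:a\cdot v<0\}$. It contains the compact set $\tau^{-1}\Delta^-$, which does not depend on $\tau$. So $\Delta^-\subseteq\mathrm{int}(K)$ for small $\tau$.

(b) Let $q^\pm$ be the fraction of $\Delta^\pm$ that lies in $L$. Consider the map $v\mapsto(1-\beta)v+\beta y$, where
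\[
\beta=\frac{2\kappa\tau}{a\cdot y+\kappa\tau}\le\frac{\tau}{4nR}\le\frac1{4n}.
\]
It takes $L$ into $L$, and the hyperplane of $\Delta^-$ to that of $\Delta^+$. It scales areas by $(1-\beta)^{n-1}\ge3/4$. Since $\beta\|y\|\le\tau/(4n)$, it sends the concentric subdisc of $\Delta^-$ of radius $(1-\frac1{4n})\tau$ into $\Delta^+$. That subdisc is at least $3/4$ of $\Delta^-$. Hence $q^+\ge\frac34(q^--\frac14)$, and
\[
\nu_i(K\sd L)=\frac{1-q^-+q^+}2\ge\frac12\Big(\frac{13}{16}-\frac{q^-}4\Big)\ge\frac14. \qedhere
\]
\end{proof}

\subsection{Complexity of certification}

\begin{lemma}\label{lem:nu}
Let $K$ be convex with $p=\gamma(K)>0$, and let $0<\eps\le1$. For every convex $L$ with $\gamma(K\sd L)\ge\eps p$, the distribution $\nu$ of Figure \ref{fig:certify} satisfies
\[
\nu(K\sd L)\ge\frac{\eps}{24W},\qquad\text{where }W\le1+6000\ln(1/p).
\]
\end{lemma}

\begin{proof}
The bound on $W$ holds because $\gamma(P)\ge p$. If $\gamma(K\setminus L)\ge\eps p/4$, the term $\gamma_K/W$ of $\nu$ already contributes $\eps/(4W)$. Otherwise,
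\[
\gamma(L)=p+\gamma(K\sd L)-2\gamma(K\setminus L)\ge(1+\eps/2)p.
\]
Let $D$ be the set of indices $i$ for which some $y\in L\cap\Omega$ has $a_i\cdot(y-x_i)\ge\theta$. Every point of $L$ lies in $P_D$, or outside $\Omega$, or in one of $m$ slabs of width $\theta$. Therefore
\[
\gamma(P_D)\ge\gamma(L)-\frac{\eps p}{16}-m\theta\ge\Big(1+\frac{3\eps}8\Big)p.
\]
By Theorem \ref{thm:deletion},
\[
\sum_{i\in D}w_i\ge1-\frac{\gamma(P)}{\gamma(P_D)}\ge1-\frac{1+\eps/8}{1+3\eps/8}\ge\frac\eps6.
\]
By Lemma \ref{lem:disc}(b), each $i\in D$ has $\nu_i(K\sd L)\ge1/4$. So $\nu(K\sd L)\ge\eps/(24W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
The test makes $\lceil48W/\eps\rceil=O(\log(2/p)/\eps)$ nonadaptive queries and always accepts $L=K$. If $\gamma(K\sd L)\ge\eps p$, then by Lemma \ref{lem:nu} it accepts with probability at most $e^{-2}<1/4$.

For the lower bound, let $m=\lfloor\ln(1/p)/(3\eps)\rfloor$, so that $4\le m\le n$. Define $b$ by $\Phi(b)=1/(1+3\eps)$. Since $\eps\le1/20$, we have $b\ge1$. The polyhedron $K=\{x:x_1,\dots,x_m\le b\}$ contains the unit ball, and $\gamma(K)=(1+3\eps)^{-m}\ge p$. Let $L_i$ be obtained by deleting the $i$th constraint. Then $\gamma(L_i)=(1+3\eps)\gamma(K)$, and the sets $L_i\setminus K$ are disjoint.

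Run a test that makes at most $q$ queries on the oracle for $K$. For some $i$, it queries a point of $L_i\setminus K$ with probability at most $q/m$. Unless it does so, it behaves identically on the oracle for $L_i$. Hence it accepts $L_i$ with probability at least $3/4-q/m$, which forces $q\ge m/2$.
\end{proof}

\section{Analysis of volume algorithm}

Let $\cal C$ be as in Theorem \ref{thm:family}, and set $W_0=1+6000\ln(2/p)$ and $\eta=\eps/(144W_0)$. We show that there is always a query on which a noticeable fraction of the candidates disagree.

\begin{lemma}\label{lem:split}
Suppose that ${\cal V}\subseteq\cal C$ contains a far pair, and let $(A,B)$ be a uniformly random far pair from $\cal V$. There is a point $x$ with $\eta\le\Pr(x\in A)\le1-\eta$.
\end{lemma}

\begin{proof}
Suppose not, and let $M=\{x:\Pr(x\in A)>1-\eta\}$. Then
\begin{equation}\label{eq:agree}
\Pr(x\in A\sd M)<\eta\qquad\text{for every }x.
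\end{equation}
The set $M$ is convex. Indeed, a point on a segment between two points of $M$ lies in $A$ with probability greater than $1-2\eta>\eta$, and so it lies in $M$. Also, $M$ contains a ball around a common interior point $o$ of the family.

Suppose first that $\gamma(M)\ge p/2$. If both $\gamma(A\sd M)$ and $\gamma(B\sd M)$ were less than $\frac\eps3\gamma(M)$, we would have
\[
\gamma(A\sd B)<\tfrac{2\eps}3\gamma(M)<\eps\min\{\gamma(A),\gamma(B)\},
\]
and the pair would not be far. Since $A$ and $B$ have the same distribution, $\gamma(A\sd M)\ge\frac\eps3\gamma(M)$ with probability at least $1/2$. Let $\nu$ be given by Lemma \ref{lem:nu} for the set $M$ and error $\eps/3$. Then
\[
\int\Pr(x\in A\sd M)\,d\nu(x)=\E\,\nu(A\sd M)\ge\frac12\cdot\frac{\eps/3}{24W_0}=\eta,
\]
contradicting (\ref{eq:agree}).

Now suppose that $\gamma(M)<p/2$. The measure of the dilate of $M$ about $o$ by a factor $r$ is continuous in $r$ and tends to $1$. So some dilate $M'$ with $r>1$ has $\gamma(M')=p/2$. The corresponding dilate $A'$ contains $A$, hence $\gamma(A'\sd M')\ge p/2=\gamma(M')$ always. Lemma \ref{lem:nu} for the set $M'$ and error $1$ gives a distribution $\nu$ with $\E\,\nu(A'\sd M')\ge1/(24W_0)\ge\eta$. This is again a contradiction, because (\ref{eq:agree}) is preserved by dilation.
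\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:family}]
Either answer at the point of Lemma \ref{lem:split} removes the first member of at least an $\eta$ fraction of the far pairs. The query chosen by the algorithm does at least as well. There are fewer than $N^2$ far pairs at the start, so none is left after $\lceil 2\eta^{-1}\ln N\rceil=O(\log N\log(2/p)/\eps)$ queries. The true set $K$ is never removed. Hence the returned set $K'$ satisfies $\gamma(K\sd K')\le\eps\gamma(K)$.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item Theorem \ref{thm:deletion} does not extend to all logconcave measures. Take the uniform measure on the convex body $Q=\{x\in\R^m: x\ge0,\ \sum_i(x_i-1)_+\le1\}$, and let $C_i=\{x_i\le1\}$. Inside $Q$, the intersection of all the $C_i$ is the unit cube, and deleting any one of them doubles its volume. So the left side of (\ref{eq:loo}) is $m/2$. On the other hand,
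\[
\frac1p=\mathrm{vol}(Q)=\sum_k\binom mk\frac1{k!}\le\sum_k\frac{m^k}{(k!)^2}\le e^{2\sqrt m}.
\]
Is $O(\log^2(2/p))$ the right bound for logconcave measures?

\item Our construction of the weights ranges over all subsets of the constraints, and we do not know how to find them in polynomial time. There is an explicit choice with a weaker bound. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\gamma_P$, and let $\bar s_i=b_i-a_i\cdot\bar x$. The vector $s$ of Lemma \ref{lem:twosided} has $Z(-s)\ge p/2$, so $s\le2\bar s$, and the weights $16\lambda_i\bar s_i$ satisfy the second inequality of Theorem \ref{thm:deletion}. By the divergence theorem, their sum is $16(n-\mathrm{tr}\,\Sigma)$. This is of order $\sqrt n$ when $P$ closely approximates the ball of radius $\sqrt n$.

\item The test uses a full description of the model, whose size we have not bounded. It may also reject a model that is close to the true set but not equal to it, in which case it returns a point where the two disagree. Can a dimension-free number of queries be achieved by an interactive proof with polynomial communication?

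\item We have not optimized the constant $6000$. Independent events show that the constant in (\ref{eq:loo}) is at least $1$. What is its best value?
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{Aar08} S. Aaronson. Quantum certificate complexity. {\em J. Comput. System Sci.}, 74:313--322, 2008.
\bibitem{Ball93} K. Ball. The reverse isoperimetric problem for Gaussian measure. {\em Discrete Comput. Geom.}, 10:411--420, 1993.
\bibitem{BF87} I. B\'ar\'any and Z. F\"uredi. Computing the volume is difficult. {\em Discrete Comput. Geom.}, 2:319--326, 1987.
\bibitem{CDH26} X. Chen, A. De, Y. Huang, S. Nadimpalli, R. A. Servedio and T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557, 2026.
\bibitem{Cla95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. {\em J. ACM}, 42:488--499, 1995.
\bibitem{CV14} B. Cousins and S. Vempala. A cubic algorithm for computing Gaussian volume. In {\em SODA}, 2014. arXiv:1306.5829.
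\bibitem{CV18} B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. {\em SIAM J. Comput.}, 47:1237--1273, 2018.
\bibitem{Das05} S. Dasgupta. Coarse sample complexity bounds for active learning. In {\em NIPS}, 2005.
\bibitem{DFK91} M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. {\em J. ACM}, 38:1--17, 1991.
\bibitem{Ehr83} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. {\em Math. Scand.}, 53:281--301, 1983.
\bibitem{GB09} A. Genz and F. Bretz. {\em Computation of Multivariate Normal and $t$ Probabilities}. Springer, 2009.
\bibitem{Heg95} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In {\em COLT}, 1995.
\bibitem{LPST26} Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
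\bibitem{LV06} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In {\em FOCS}, 2006.
\bibitem{Naz03} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, pages 169--187, 2003.
\bibitem{Nik70} E. M. Nikishin. Resonance theorems and superlinear operators. {\em Russian Math. Surveys}, 25(6), 1970.
\bibitem{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem{RV08} L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. {\em Adv. Math.}, 219:1037--1069, 2008.
\bibitem{RSW01} S. Reisner, C. Sch\"utt and E. Werner. Dropping a vertex or a facet from a convex polytope. {\em Forum Math.}, 13:359--378, 2001.
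\bibitem{Roc70} R. T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.
\bibitem{Roy14} T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. {\em Far East J. Theor. Stat.}, 48:139--145, 2014.
\bibitem{Vem26} S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
\end{thebibliography}

\end{document}
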